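# Hardness of Reconfiguring Robot Swarms with Uniform External Control and a Single Obstacle

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that all obey the same signal can be steered apart only through collisions, and a single obstacle is known to give full control over such a swarm when there is enough free space. We show that on a bounded board, a single obstacle makes planning as hard as it is with arbitrary geometry. We work in the single-step tilt model, where a signal moves every unit tile one cell north, east, south, or west unless it is blocked. With all four directions available, we prove that reconfiguration is PSPACE-complete on square boards whose only blocked location is the center cell, for both labeled and unlabeled tiles. A separate reduction shows that relocation with four directions is PSPACE-complete on connected boards made of a constant number of straight corridors. In both reductions the instance is stored in the arrangement of the swarm rather than in the walls.

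## 1 Introduction

The single-step tilt model goes back to Becker et al. [5]. Unit tiles sit on a grid with some blocked cells, and each global signal advances every tile that has room to move. *Reconfiguration* asks whether the signals can turn one given arrangement into another. *Relocation* asks whether they can bring one chosen tile to a chosen cell.

Caballero et al. [7] set out to find the simplest intractable versions of these problems, by limiting the directions of motion and the geometry of the board. They showed that with at most three directions, both problems lie in NP. We study the other restriction: with four directions, how much geometry does PSPACE-hardness require? For reconfiguration, one blocked cell is enough.

### 1.1 Previous Work

Becker et al. [5] proved that one obstacle lets a common input position any number of robots, given sufficient free space. In [7], relocation was shown NP-complete on monotone boards with two or three directions, and reconfiguration on connected boards with two. The same authors later proved relocation PSPACE-complete with four directions [8], and NP-complete with two directions on a square without obstacles [9]. NP-hardness of forming a prescribed shape follows from the trash compaction problem [1, 2].

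In the full tilt model, where tiles slide maximally, both problems are PSPACE-complete [4]. Fekete et al. [11] recently obtained PSPACE-completeness for full tilt in hole-free environments, and for vacating a cell in the single-step model. To our knowledge, all of these PSPACE-hardness proofs build the instance into the walls, so that the number of corners of the board grows with the input.

Our first reduction passes through a puzzle with the moves of Push-\*. Reaching a goal cell in Push-\* is NP-hard [15], and PSPACE-complete if some blocks are fixed (see [3]). We have no fixed blocks, but we may prescribe the final state. Using a final state to rule out irreversible moves is an idea from Culberson's work on Sokoban [10]. Our second reduction follows empty cells instead of tiles, a viewpoint developed in [8, 12].

### 1.2 Our Contributions

Our main result is that four-direction reconfiguration is PSPACE-complete on a square board with one blocked location (Theorem 4.7). We also prove that four-direction relocation is PSPACE-complete on connected boards that are unions of a constant number of corridors, and so have a constant number of corners (Theorem 5.5). This constant is large, and we do not settle relocation with one blocked location. By [7], neither result holds with fewer directions unless NP = PSPACE. Table 1 compares the results with earlier ones.

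| Problem | Directions | Geometry | Result | Reference |
|---|---|---|---|---|
| Reconfiguration | 2 | Connected, unboundedly many corners | NP-complete | [7] |
| **Reconfiguration** | **4** | **Square, one blocked location** | **PSPACE-complete** | **Thm. 4.7** |
| Relocation | 2 | Square, no blocked location | NP-complete | [9] |
| Relocation | 4 | Unboundedly many corners | PSPACE-complete | [8] |
| **Relocation** | **4** | **Connected, $O(1)$ corridors** | **PSPACE-complete** | **Thm. 5.5** |

*Table 1: Results for unit tiles in the single-step model.*

## 2 Preliminaries

**Board.** A *board* is an explicitly given rectangle of grid cells, or *locations*, each *open* or *blocked*. It is *connected* if its open cells are. A *corridor* is a horizontal or vertical segment of cells, one cell wide.

**Configurations.** A *configuration* places unit tiles on distinct open cells. The tiles are either *labeled* (all distinguishable) or *unlabeled* (interchangeable).

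**Step.** Let $d\in\{N,E,S,W\}$. A tile is *held* in direction $d$ if every cell between it and the next blocked cell or board edge in that direction contains a tile. A *step* in direction $d$ moves every tile that is not held by one cell. We write $C\to_* C'$ if some sequence of steps turns $C$ into $C'$.

### 2.1 Problem Definitions

**Reconfiguration.** Given configurations $C$ and $C'$ on one board, decide whether $C\to_* C'$.

**Relocation.** Given a configuration, one of its tiles, and a goal cell, decide whether some step sequence puts that tile on the goal.

### 2.2 Constraint Logic

An *AND/OR graph* is a cubic graph with weighted edges. The weights at a vertex are $2,1,1$ (AND) or $2,2,2$ (OR). An orientation selects one end of each edge as its *head*, and the other end is its *tail*. It is *legal* if the heads at every vertex have total weight at least 2. A move reverses one edge and must preserve legality. We use three known results.

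- **(F1)** It is PSPACE-complete to decide whether one legal orientation of a planar AND/OR graph can be transformed into another [13].
- **(F2)** There is a constant $b$ for which the following is PSPACE-complete [17]: given a legal orientation of an AND/OR graph of bandwidth at most $b$, can a specified edge eventually be reversed? For such graphs, a vertex numbering in which neighbors differ by at most $b$ can be found in polynomial time [16].
- **(F3)** A planar graph of maximum degree three has a *two-page book embedding*, computable in polynomial time [6, 14]. In it, the vertices lie on a line, and the edges are noncrossing arcs, each above or below the line.

A *claim set* is a set of edge ends that contains at most one end of each edge and has weight at least 2 at each vertex. An orientation *agrees* with it if every claimed end is a head. Agreeing orientations always exist and are legal.

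**Lemma 2.1.** *If claim sets $S$ and $S'$ differ only at one vertex $v$, or not at all, then any orientation agreeing with $S$ can be transformed into any orientation agreeing with $S'$.*

*Proof.* One edge at a time, make every end of $S'$ at $v$ a head. Vertex $v$ loses no weight. The claimed ends at other vertices remain heads, because they also belong to $S'$. So these moves are legal, and the result agrees with $S'$. Any edge that still needs reversing has no end in $S'$ and can be reversed freely. ∎

## 3 PSPACE-Membership

**Lemma 3.1.** *Relocation and reconfiguration, labeled or unlabeled, are in PSPACE.*

*Proof.* Guess steps one at a time, storing only the current configuration, and apply Savitch's theorem. ∎

## 4 Reconfiguration with One Blocked Location

Seen from the moving swarm, the obstacle is an agent that walks around and pushes tiles. We first make this view exact, and then build an instance of (F1) out of tiles.

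### 4.1 Reconfiguration Preliminaries

**The pushing puzzle.** A *state* consists of tiles in a square $R=[-K,K]^2$ and a *pusher* on a cell $r\in R$ without a tile. Cells of $R$ without tiles, including $r$, are *free*.

A *move* along a unit vector $u$ is allowed if the ray $r+u,r+2u,\dots$ contains a free cell of $R$. Let $z$ be the first such cell. The tiles between $r$ and $z$ shift by $u$, and the pusher goes to $r+u$. If $z=r+u$, nothing is pushed. Otherwise $z$ is filled, $r+u$ is freed, and no other cell changes status. We use the letters $r,u,z$ in this sense throughout the section.

During an uninterrupted sequence of horizontal moves, the cells visited form an interval and all remain free. We call this interval the *trail*.

**Lemma 4.1.** *Let two states have equally many tiles and the pusher at the origin. In time polynomial in $K$, one can construct configurations $C,C'$ on a square board with only its center blocked, such that $C\to_*C'$ if and only if moves lead from the first state to the second. This holds for labeled and for unlabeled tiles.*

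*Proof.* Let $n$ be the number of tiles plus two, and let $D=2K+n+2$. The board is $[-D,D]^2$ with the origin blocked. The configurations consist of the tiles of the respective states and two *guard* tiles at $\pm(D-K,D-K)$.

During a step sequence, let $r$ be the negative of the sum of the step vectors so far. Give a tile on board cell $p$ the *swarm coordinates* $p+r$. In these coordinates the obstacle is at $r$. A step in direction $-u$ shifts the obstacle and the held tiles by $u$, and fixes all other tiles. The tiles held by the obstacle are exactly those a pusher at $r$ would push.

Suppose $r$ has stayed in $R$ so far. A pushed tile ends within distance $n$ of the pusher, so the swarm coordinates of non-guard tiles stay at most $K+n$ in absolute value. These tiles never touch the board edge, which is at distance at least $D-K$ from the swarm origin. The guards share no row or column with the pusher. A guard is held precisely when a step takes $r$ out of $R$. Thus every sequence of puzzle moves is realized by steps.

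Conversely, suppose $C\to_*C'$. Define the *width* of a configuration as the largest difference of $x$-coordinates between two tiles. Both $C$ and $C'$ have width $2(D-K)>D+n$. A west step can increase the width only if an eastmost tile is held. That tile has board coordinate $x\le n$, so the resulting width is at most $D+n$. East steps are symmetric, and vertical steps preserve width. Hence a width below $2(D-K)$ can never return to that value.

If $r$ first left $R$ horizontally, a guard would be shifted inward and the width would drop. The same argument applies vertically. So $r$ stays in $R$, the guards keep their swarm coordinates, and $r=0$ at the end.

Finally, a tile pushed out of $R$ can only be pushed farther out by a pusher inside $R$. Since $C'$ has only the guards outside $R$, no tile is pushed out. Every step is therefore an allowed move. ∎

### 4.2 Gadget Construction

Take an instance of (F1) and a book embedding from (F3). Split each vertex into three consecutive points on the line, one for each edge end, keeping the arcs noncrossing. Call these points *ports*. Each edge has a left port and a right port. Between the ports of consecutive vertices, insert one further point, called a *divider*.

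**Stations and bays.** The ports and dividers, from left to right, are *stations* $1,\dots,m-1$. A port occupies six consecutive columns, and a divider seven. Add stations $0$ and $m$, of one column each. Between stations $j-1$ and $j$ lies *bay* $j$, consisting of $L$ columns. The odd number $L$ is chosen below.

**Corridors.** The *main corridor* runs along row 0 from station 0, at the origin, to station $m$. Each edge has a *side corridor* from the first column of its left port to the last column of its right port. Each divider has a side corridor across its seven columns.

Every side corridor gets its own nonzero even row. The row is positive for dividers and upper arcs, and negative for lower arcs. On each side, use consecutive even rows, placing corridors that span fewer stations closer to row 0.

**Shafts and seats.** A *shaft* is a vertical segment from row 0 to the side corridor of its station. A left port with first column $a$ has shafts in columns $a$ and $a+3$, and a *seat* at $(a+1,0)$. If its edge has weight 2, it also has a shaft in column $a+5$ and a seat at $(a+4,0)$. The shaft in column $a$ is its *outer shaft*. Right ports are mirror images of left ports. A divider has shafts in its first and last columns.

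Arcs on the same side are nested or disjoint, and inner arcs get rows closer to row 0. This gives the following property.

> **(P)** If a shaft meets the row of a side corridor other than its own, its station lies outside the column range of that corridor.

**Sentinels.** Each side corridor has two *sentinel* cells in its row. They are the middle cells of the bays immediately to its left and right.

**Standard states.** Choose the smallest square $R=[-K,K]^2$ containing all these parts. Put a tile on every cell of $R$ that is not a sentinel and lies in no corridor or shaft. A *standard state* for a legal orientation has the pusher at the origin and the following additional tiles (Figure 1).

- Each edge corridor contains a solid *bar*, leaving six free cells at the head end and one at the tail end.
- Each divider has a *plug* of five tiles between its shafts in row 0.
- Each vertex has two single tiles, its *tokens*, on distinct seats of its head ports. Legality provides at least two such seats.

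```
# # s # # . . . . . . = = ~ = = = = = = = . # # s # #   side corridor
# # # # # . # # . # . # # ~ # # . # . # # . # # # # #   shafts
. . . . . . o . . o . . . ~ . . . . . . . . . . . . .   main corridor
```

*Figure 1: A weight-2 edge with its head on the left. Bays and shafts are shortened, and `~` marks omitted columns. The filler `#`, the bar `=`, and the tokens `o` are all movable tiles. The sentinels `s` and the dots are free.*

Every standard state has $mL+F$ free cells. Of these, $mL$ lie in row 0 of the bays, and the remaining number $F$ depends on neither $L$ nor the orientation. Set
$$L=2mF+1.$$
The construction has polynomial size. Its start and target are standard states for the two given orientations.

### 4.3 Gadget Functionality

We first describe the intended use of the gadgets.

**Lemma 4.2.** *If the first orientation can be transformed into the second, the target state is reachable.*

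*Proof.* In a standard state, each token and plug is flanked by two shafts that are joined by free cells of a side corridor. So the pusher can walk between any free cells of the main corridor without pushing.

It can therefore push a token to another head seat of the same vertex, provided the other token is not in the way. Seats are at least three cells apart, so the tokens do not touch. Any seating can be changed to any other in this way, by passing through the seating on the two leftmost head seats.

To perform a legal edge reversal, first move the tokens of its head vertex to the other head ports of that vertex. These have at least two seats in total. Then follow the outer shaft of the edge's tail port, push the bar five cells, and walk back. This gives a standard state for the new orientation. After the last reversal, arrange the tokens as in the target. ∎

No tile is fixed, so we must also show that digging through the filler cannot help. For the rest of this subsection, fix any sequence of moves from the start state to the target state, ignoring labels.

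**Lemma 4.3.** *The pusher moves vertically only in shaft columns, and horizontally only in the rows of the main and side corridors.*

*Proof.* Call a cell a *pillar* if it lies in none of these columns and rows. No two of the columns are adjacent, and no two of the rows are adjacent. So whenever a move runs along a line containing a pillar, one of $r$ and $r+u$ is a pillar. Both are free after the move.

In particular, a move that fills a pillar leaves another pillar free. The target has no free pillar, so no pillar is ever free. The lemma follows. ∎

Thus the pusher cannot change rows inside a bay. We next show that it can never gather enough free cells to travel far into a bay outside row 0.

**Lemma 4.4.** *The sentinels are never visited and always remain free.*

*Proof.* Let $Z_j$ be the region consisting of bay $j$ and all columns to its right, with $Z_{m+1}=\emptyset$. We prove three statements. Their mirror images hold by the same arguments.

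*(a) From a time when the pusher is left of bay $j$, up to and including its next arrival right of that bay, no row of $Z_j$ gains in its number of free cells.*

Vertical moves take place left of $Z_j$. A rightward push replaces a free cell by one farther left. A leftward move either ends outside $Z_j$ or retraces the trail without pushing.

*(b) Whenever the pusher is left of bay $j$, the region $Z_j$ has at least $(m-j+1)L$ free cells.*

Use downward induction on $j$. If the pusher never again gets right of bay $j$, compare with the target and apply (a). Otherwise, consider its next arrival there. Its trail contains $L$ free cells of bay $j$, and $Z_{j+1}$ has at least $(m-j)L$ by induction. Apply (a) again.

Now suppose that the pusher reaches the middle column of some bay outside row 0, and let $T$ be the first such time.

*(c) Before time $T$, whenever the pusher is left of bay $j$, the region $Z_j$ has at most $(m-j+1)F$ free cells outside row 0.*

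Again use downward induction. If the pusher has never been right of bay $j$, compare with the start and apply (a). Otherwise, by (a), it suffices to consider the moment when it last completed a leftward crossing of bay $j$. That crossing was in row 0, so its trail contains $L$ free cells of the bay.

At that moment, (b) gives at least $(m-j)L$ free cells in $Z_{j+1}$. The mirror image of (b) gives at least $(j-1)L$ left of bay $j$. There are $mL+F$ free cells in total, so at most $F$ lie outside row 0 in $Z_j\setminus Z_{j+1}$. Adding the inductive bound for $Z_{j+1}$ proves (c).

By symmetry, assume that the pusher entered its bay from the left on the visit containing time $T$. At time $T$, its trail has $(L+1)/2=mF+1$ free cells in that bay outside row 0. By (c) and (a), there are at most $mF$. This is a contradiction.

So no sentinel is visited. A cell is freed only when the pusher enters it, and the sentinels are free in the target. Hence none is ever filled. ∎

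**Lemma 4.5.** *No tile is pushed vertically. At all times:*

1. *Every free cell is a sentinel or lies in a corridor or shaft, and all shaft interiors are free.*
2. *Each side corridor has seven free cells, which form a prefix and a suffix of it, either of which may be empty.*
3. *The plugs and tokens remain intact in the main corridor, keep their order, and never touch one another.*

*Proof.* Call a cell *exterior* if it lies in the row of a side corridor, strictly beyond one of that corridor's sentinels, and in no shaft column. A move that fills an exterior cell $z$ is horizontal, by Lemma 4.3. The sentinel is free and unvisited, so $r$ and $r+u$ lie on the same side of it as $z$. One of them is then exterior, and it is free after the move. The target has no free exterior cell, so none is ever free.

We prove (1) and (2) by induction over the moves. Consider a shaft column. If it meets the side corridor of another station, it does so at least a bay's length from both ends of that corridor, where (2) puts a tile. The free cells of the column are thus the shaft interior and possibly its ends. They form an interval, so a vertical move pushes nothing.

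There is no horizontal move from a shaft interior. In a row without a corridor, Lemma 4.3 forbids it. In the row of another corridor, (P) shows that it would enter an exterior cell.

For a horizontal move in a side corridor, $z$ is in that corridor or is a sentinel, and Lemma 4.4 excludes the latter. A push therefore transfers one free cell between the prefix and the suffix. For a move in the main corridor, $z$ is in that corridor because row 0 has no other free cells. This proves (1) and (2).

A horizontal push never increases the number of maximal free intervals in its row: $r+u$ joins the interval of $r$, and $z$ is an end of its own interval. In row 0 this number is the same at the start and in the target, so it is constant. No two runs of tiles ever merge there, which proves (3). ∎

It remains to recover edge reversals. The pusher can leave a vertex unsatisfied while it works elsewhere, so we read each vertex at the *next* time its tokens are passed.

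**Lemma 4.6.** *The first orientation can be transformed into the second.*

*Proof.* Call the plugs and tokens *blocks*. The *gap* of a port is the free prefix or suffix at its end of the edge corridor. An *excursion* lasts from the time the pusher leaves row 0 until it returns. By Lemma 4.5, an excursion uses the shafts of only one station and leaves row 0 unchanged. A port's gap can grow only during an excursion at that port, and cannot shrink during one.

An excursion *passes* a block if it starts and ends on opposite sides of it. The block then lies strictly between two shafts of the station. If the station is a port, its gap has at least four cells when the excursion ends. Until a block is next passed, it can be pushed only away from the pusher's current side.

At both ends of our move sequence, add a walk to station $m$ and back that pushes nothing. Consider all times when the pusher is in row 0, up to the start of the last walk. At such a time, the *destination* of a block is the position it will occupy when it is next passed. Let $S$ be the set of ports containing destinations. We show that $S$ is a claim set.

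*Weight at vertices.* Let $A$ and $A'$ be consecutive blocks, with $A$ on the left. If the pusher is between them, then until they are passed, $A$ moves only left and $A'$ only right. If the pusher is left of both, $A$ is passed no later than $A'$. At that time $A'$ is to its right without touching it, and $A'$ moves only right until it is passed. The third case is symmetric. So destinations have the same order as the blocks and do not touch.

A plug fits between shafts only in a divider, and it fills that space. There are as many plugs as dividers, so each plug's destination is its own divider. The two tokens of a vertex therefore have destinations at that vertex's ports. A weight-1 port has only two cells between its shafts and cannot contain both. Thus $S$ has weight at least 2 at each vertex.

*One end per edge.* Suppose that tokens $A$ and $A'$ have destinations at the left and right ports of one edge. Then $A$ is left of $A'$.

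If the pusher is left of $A'$, we claim that the right gap has at least four cells from now until $A'$ is passed. In that period $A'$ moves only right, and it ends left of the port's outer shaft. So no excursion starts at the outer shaft. The other shafts lead into the gap only if it already has at least four cells. A smaller gap could thus never grow, and $A'$ could not be passed at this port.

Symmetrically, if the pusher is right of $A$, the left gap has at least four cells until $A$ is passed.

If the pusher is between the two tokens, both gaps have at least four cells now. If it is left of both, this happens at the end of the excursion that next passes $A$. The third case is symmetric. Each case contradicts the total of seven free cells, so $S$ is a claim set.

*Changes over time.* A move along row 0 changes no destination. An excursion changes only the destinations of the blocks it passes. These are a plug or tokens of one vertex. So consecutive claim sets differ at no more than one vertex. Because of the added walks, the first and last claim sets agree with the first and second orientation, respectively. Lemma 2.1 completes the proof. ∎

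### 4.4 Formal Proof

**Theorem 4.7.** *With all four step directions, reconfiguration is PSPACE-complete on square boards whose only blocked location is the center. This holds for labeled and for unlabeled tiles.*

*Proof.* Membership is Lemma 3.1. By Lemmas 4.2 and 4.6, the unlabeled puzzle is solvable exactly when the instance of (F1) is.

For the labeled version, label each tile in both states by its row and its left-to-right rank in that row. Each row has equally many tiles in the two states. By Lemma 4.5, a solution never pushes vertically, so it preserves rows and ranks. The labeled and unlabeled puzzles therefore have the same answer.

Lemma 4.1 converts either puzzle into a reconfiguration instance on the required board. ∎

## 5 Relocation with Constant Geometry

Relocation prescribes the final position of just one tile, so the target can no longer forbid damage elsewhere. We instead use a constant number of empty cells as *witnesses*. An invalid operation loses a witness permanently, and the relocation tile needs all of them.

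### 5.1 Relocation Preliminaries

**Holes.** A *hole* is an open cell without a tile. Consider a step in direction $d$, and a maximal segment of at least two open cells parallel to $d$ that contains a hole. We describe the step as follows. The hole farthest in direction $d$ *jumps* to the opposite end of the segment. Every other hole *slides* one cell in direction $d$.

**Constraints.** A *constraint* $(U,c)$ consists of a set $U$ of one, two, or three Boolean variables and a number $c\in\{0,1\}$. It requires the sum of these variables to be $c$ or $c+1$. A *solution* satisfies all constraints. A *flip* changes one variable and must again give a solution.

Take an instance of (F2) with specified edge $e^*$ and $M$ edge ends. Create a variable for each edge end, and impose:

- $c=0$ on the two ends of each edge;
- $c=1$ on the three ends at each OR vertex;
- $c=1$ on each pair of a weight-2 end and a weight-1 end at an AND vertex.

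Let $w_1$ be the variable of the initial head of $e^*$, and let $\ell=2M+1$. Add variables $w_2,\dots,w_\ell$ and $z_i,z_i'$ for $1\le i\le\ell$. Impose $c=0$ on $\{w_i,z_i\}$ and on $\{w_i,z_i'\}$. For $i<\ell$, impose $c=1$ on $\{z_i,w_{i+1}\}$. Finally, add the trivial constraint $(\{v\},0)$ for every variable $v$.

The initial solution $f_0$ sets to 1 exactly the variables $w_2,\dots,w_\ell$ and a minimal claim set that agrees with the initial orientation. The *gain* $g(f)$ of a solution is its number of ones minus that of $f_0$. Put $Y=M+1$.

**Lemma 5.1.** *The edge $e^*$ can be reversed if and only if flips lead from $f_0$ to a solution of gain $Y$.*

*Proof.* Follow a sequence of reversals, keeping the true edge ends among the heads. Before reversing an edge whose head is true, make that head false as follows. At an AND vertex, first make all other heads true. At an OR vertex, first make another head true if this one is the only true end.

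When $e^*$ is first reversed, $w_1=0$. Now raise $z_1,z_1'$, lower $w_2$, raise $z_2,z_2'$, and so on. The gain becomes at least $\ell+1-M\ge Y$, so at some point it equals $Y$.

Conversely, $w_1=1$ forces all added variables to their initial values, and then the gain is at most $M$. So gain $Y$ requires $w_1=0$. The true edge ends of every solution form a claim set. By Lemma 2.1, every orientation agreeing with the last claim set is reachable, and one of these has $e^*$ reversed. ∎

We now place the variables on a line so that a constant number of patterns describes all the constraints. Let $n$ be the number of variables.

**Lemma 5.2.** *In polynomial time, one can assign distinct positions $p(v)\in\{1,\dots,P\}$, with $P=O(n)$ and no two positions adjacent, such that:*

1. *The constraints form $O(1)$ classes, where a class consists of constraints with equal $c$ whose position sets are translates of each other.*
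2. *If $(U,c)$ is a constraint and a translate of $p(U)$ contains the positions of two variables, that translate is the position set of a constraint in the same class.*

*Proof.* Give each edge end the number of its vertex from (F2). Give each added variable with subscript $i$ the number of $w_1$ plus $i$. At most six variables share a number. Sort the variables by these numbers as $v_1,\dots,v_n$. Indices within a constraint then differ by at most $\beta=6(b+1)$.

The *profile* of $v_i$ records $i\bmod(\beta+1)$. For each constraint containing $v_i$, it also records $c$ and the indices of the members relative to $i$. Each variable lies in at most one three-variable constraint. Its *type* consists of its profile and the ordered profiles of the members of that constraint, if there is one.

There are $T=O(1)$ possible types, and members of one constraint have distinct types. Number the types $1,\dots,T$, write $\tau(v)$ for the type of $v$, and set
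$$p(v_i)=2^{T+2}\,i+2^{\tau(v_i)}.$$
Position differences within a constraint are bounded, which proves (1).

For (2), suppose that $p(u)-p(u')=p(v)-p(v')$ for distinct $v,v'\in U$. The two pairs then have the same index difference, and
$$2^{\tau(u)}-2^{\tau(u')}=2^{\tau(v)}-2^{\tau(v')}\ne0.$$
Hence $\tau(u)=\tau(v)$ and $\tau(u')=\tau(v')$. By its profile, $u$ lies in a constraint $(U',c)$ with the same relative indices that $U$ has from $v$. This constraint contains $u'$. If there is a third member, its type is determined by $\tau(u)$ and so matches the third member of $U$. Thus $p(U')$ is the given translate. ∎

### 5.2 Board

The board uses a length $\Lambda$ chosen below. All cells outside the following corridors are blocked.

**Tapes.** For each class, fix the position set $A$ of one of its constraints. Create two horizontal *tapes* for the class: a *lower* tape in row $-\Lambda$ and an *upper* tape in row $\Lambda$. Each tape has local columns $-\Lambda,\dots,\Lambda$. All tapes occupy pairwise disjoint, nonadjacent ranges of board columns.

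**Stems.** In each local column $a\in A$ of a tape, a vertical *stem* runs from row $-\Lambda$ to row $\Lambda$. One end of the stem, its *mouth*, is a cell of that tape. The other is a dead end. Let $\mu$ be the total number of stems.

**Collector.** The *collector* is a corridor in row 0 that crosses every stem and extends $\mu+1$ cells west of the first one. The relocation tile starts at its west end. The goal is $\mu$ cells farther east.

This board is connected and has $O(1)$ corridors.

**Tape contents.** The *offset* $x$ is the number of east steps so far minus the number of west steps. The *address* of a tape cell is its local column minus $x$. A hole sliding along a tape keeps its address.

For the class with set $A$ and number $c$, define
$$V(t)=\{v:\ p(v)+t\in A\}.$$
By Lemma 5.2, $V(t)$ has at most one element or is the variable set of a constraint of this class. Every constraint of the class occurs as some $V(t)$. Put $c(t)=c$ if $|V(t)|\ge2$, and $c(t)=0$ otherwise. For every solution $f$,
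$$s_f(t)=\sum_{v\in V(t)}f(v)-c(t)\in\{0,1\}.$$
At each address $t$ with $V(t)\neq\emptyset$, we say that $f$ *prescribes* a hole on the lower tape if $s_f(t)=0$, and on the upper tape if $s_f(t)=1$. It prescribes no other holes.

**Initial configuration.** Every open cell has a tile, except for:

- the holes prescribed by $f_0$;
- a *reserve* of $P$ consecutive holes at each end of each tape;
- a reserve of $n+1$ consecutive holes at the dead end of each stem;
- one *witness* hole in row $Y$ of each stem.

The total number $k$ of holes does not depend on $\Lambda$. Set $\Lambda=2(k+P+n)$.

A hole that jumps to a tape end or to a stem's dead end joins the reserve there until it jumps again. Each reserve always fills an interval at its end of the corridor. Indeed, a step toward that end removes the end hole and slides the rest toward it. A step away from that end slides the reserve inward and supplies a hole at the end. Reserves have at most $k$ holes, so they never reach a mouth or the collector.

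### 5.3 Reduction

A witness is *live* until it jumps in a stem. All other holes are *dead*.

**Lemma 5.3.** *Under any step sequence, only live witnesses enter the collector.*

*Proof.* A witness that dies lands at an end of its stem, outside the collector. Suppose that no dead hole has entered the collector so far. Consider a dead hole $h$ in a stem and outside its reserve. This hole has been at the mouth, and has only slid since it was last there.

Let $\delta$ be its distance from the mouth. Let $q$ count the holes that are live witnesses, or lie in this stem farther from the mouth than $h$. We check that $\delta+q$ does not increase.

If $h$ slides away from the mouth, a hole beyond it jumps to the mouth and is no longer counted. If $h$ slides toward the mouth, at most one new hole is counted. A horizontal step can insert a hole beyond $h$ only from the collector, and such a hole is live and already counted.

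Thus $\delta\le k<\Lambda$, and $h$ cannot reach the collector. ∎

A configuration *represents* a solution $f$ if the following conditions hold.

- Every witness is live and lies in its own stem, in row $Y-g(f)$.
- The stems of lower tapes have reserves of size $n+1+g(f)$, and those of upper tapes have reserves of size $n+1-g(f)$.
- Every other hole is in a tape reserve or is prescribed by $f$.

The representation is *exact* if all prescribed holes are present. Since $|g(f)|\le n$, the stem reserves are nonempty.

**Lemma 5.4.** *Suppose a configuration represents $f$, with $g(f)<Y$.*

1. *After any step that keeps all witnesses live, the configuration represents $f$ or a solution obtained from $f$ by one flip.*
2. *If the representation is exact, the offset is $p(v)$, and $v$ can be flipped, then one vertical step gives an exact representation of the flipped solution.*

*Proof.* In a horizontal step, each tape hole keeps its address or joins a reserve. No other hole moves. So the configuration still represents $f$.

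Consider a south step. In a stem of a lower tape, the witness avoids jumping exactly when the mouth is a hole. Suppose this holds for all such stems.

The lower tape of the one-variable class then shows that $x=p(v)$ for a variable $v$ with $f(v)=0$. At this offset, the mouths of each tape have precisely the addresses $t$ with $v\in V(t)$. The holes on the lower tapes show that $s_f(t)=0$ at all these addresses. Hence raising $v$ preserves every constraint. It also follows that the mouths on all upper tapes contain tiles.

In each stem of a lower tape, the mouth hole jumps to the reserve and is replaced by a tile. In each stem of an upper tape, a reserve hole jumps to the mouth. All witnesses slide one row south. These are exactly the changes required to represent the raised solution, and they preserve exactness.

Conversely, suppose the representation is exact, $x=p(v)$, and $v$ can be raised. Then all mouths on lower tapes are holes, so a south step has the effect just described.

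A north step lowers a variable by the same argument, with upper and lower tapes exchanged. ∎

### 5.4 Theorem

**Theorem 5.5.** *There is a constant $\gamma$ such that, with all four step directions, relocation is PSPACE-complete on connected boards whose open locations are a union of at most $\gamma$ corridors.*

*Proof.* Membership is Lemma 3.1, and the board above has polynomial size. Its initial configuration represents $f_0$ exactly.

Suppose $e^*$ can be reversed. Take the flips from Lemma 5.1, stopping when the gain first equals $Y$. For each flip, move horizontally to offset $p(v)$ and apply Lemma 5.4(2). The offset stays in $[0,P]$, so only reserve holes jump along the tapes, and the representation stays exact. At gain $Y$, all $\mu$ witnesses are in the collector. Then $\mu$ east steps bring the relocation tile to its goal.

Conversely, suppose the tile reaches its goal. Until its first arrival it stays west of every stem, and no tile can pass it. So at that time there are $\mu$ holes behind it in the collector. By Lemma 5.3, these are the $\mu$ witnesses, and all are still live.

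Apply Lemma 5.4(1) to each step until a witness first enters the collector. This gives a sequence of flips from $f_0$ to a solution of gain $Y$. By Lemma 5.1, $e^*$ can be reversed. ∎

## 6 Conclusion and Future Work

With four directions, single-step planning is PSPACE-complete on boards of constant geometric complexity. One blocked cell suffices for reconfiguration, and a constant number of corridors suffices for relocation.

Our methods leave two questions open. The first is the complexity of relocation with one blocked cell, or with any constant number of them. The second is whether reconfiguration remains PSPACE-complete when the blocked cell touches the board edge. The board is then monotone in the hierarchy of [7], and it is convex if the cell is a corner.
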